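# Unbiased limiting subgradients of expectation functions: a dimension threshold and a lower bound on the bias

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke, Chen and Sun attach to each sample of a composite max integrand a vector whose mean is a Clarke subgradient of the expectation, whatever the distribution. We determine when the Clarke subdifferential can be replaced by the limiting (Mordukhovich) subdifferential, for Lipschitz integrands on $\mathbb R^n$ with $k$ iterated directional derivatives. If $k\ge n$, as for composite max integrands, lexicographic differentiation gives an unbiased rule. If $k\le n-2$, every measurable rule fixed in advance has worst-case bias at least $1/32$ on 1-Lipschitz integrands. If $k=n-1$, the same bound holds for Borel rules, and the existence of an unbiased measurable rule is independent of ZFC. For semismooth integrands the three cases are $n=1$, $n\ge3$ and $n=2$. A random seed shared by all samples gives conditional unbiasedness when $k\ge1$, but not when $k=0$ and $n\ge2$.

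**Keywords** Stochastic optimization · Limiting subgradient · Smoothing · Semismooth integrands · Lower bounds

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

Let $f(\xi,x)$ be a random locally Lipschitz function of $x\in\mathbb R^n$, and consider the problem

$$\min_x\ F(x):=\mathbb E[f(\xi,x)].$$

Write $\partial^M$ for the limiting subdifferential and $\partial$ for the Clarke subdifferential (see the Appendix). Under an integrable Lipschitz condition,

$$\partial^MF(x)\subseteq\partial F(x)\subseteq\mathbb E[\partial_xf(\xi,x)],\tag{1}$$

and both inclusions can be strict [4,5]. An average of sample subgradients therefore need not be a subgradient of $F$.

Burke, Chen and Sun [4, Theorem 8] deal with the second inclusion for composite max (CM) integrands. Under rank and boundedness hypotheses, their smoothing $\tilde f$ satisfies

$$u(\xi,\bar x):=\lim_{\mu\downarrow0}\nabla_x\tilde f(\xi,\bar x,\mu)\ \text{ exists},\qquad \mathbb E[u(\xi,\bar x)]\in\partial F(\bar x).\tag{2}$$

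The vector $u$ is computed from one sample, without knowledge of the distribution. With mollifiers, (2) extends to directionally differentiable Lipschitz integrands in every dimension (Remark 1).

We ask whether $\partial F$ can be replaced by $\partial^MF$ in (2). The limiting subdifferential is considered in [4, Sect. 3.2] and set aside after a one-dimensional example. To see the difficulty, take $f(\xi,x)=\xi x-|x|$, where $\xi=\pm1$ with equal probability. Zero is a limiting subgradient of both samples at the origin, and the mean in (2) is also zero. Yet the origin maximizes $F(x)=-|x|$, and $\partial^MF(0)=\{-1,1\}$. Always taking the right derivative repairs this example. The question is whether some repair works in general.

We allow any measurable *rule*, that is, any measurable assignment of a vector to the whole sample function. For functions with $k$ iterated directional derivatives, Theorems 1 and 3 give the following answer.

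| Order | Does an unbiased rule for $\partial^M$ exist? | Worst-case bias on 1-Lipschitz integrands |
|---|---|---|
| $k\ge n$ | yes | $0$ for the lexicographic rule |
| $k=n-1$ | exactly when a medial limit exists, which is independent of ZFC | at least $1/32$ for every Borel rule |
| $k\le n-2$ | no | at least $1/32$ for every rule |

The table with $k=1$ also holds for semismooth and for strongly semismooth functions. In three variables, these classes thus admit unbiased Clarke subgradients but no unbiased limiting subgradients. The lower bounds are the main contribution. They rest on a rigidity theorem: a rule with bias below $1/32$ must, up to a controlled error, read its subgradients from a lexicographically ordered family of thin cones.

The first row of the table is essentially Nesterov's lexicographic differentiation [14]; see also [10]. Conservative gradients commute with expectation [3], but they enlarge the Clarke subdifferential. The consistency results for mollifiers in [6,12] concern the Clarke subdifferential. The closest negative results that we know are those of Tian and Royset [16], who encode random bits in slopes near a point to refute laws of large numbers for subdifferentials. We use a related encoding, but our bounds apply to every rule. Other borrowed ideas are credited where they appear.

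Section 2 defines rules and proves the positive results, including a version of (2) with $\partial^M$ for CM integrands. Section 3 proves the rigidity theorem. Section 4 constructs the hard integrands and derives the lower bounds. The Appendix states the background results that we cite.

## 2 Subgradient rules for $F(x):=\mathbb E[f(\xi,x)]$

### 2.1 Rules and their bias

We work at $\bar x=0$ with the Euclidean norm, and write $f_\xi:=f(\xi,\cdot)$. The variable $\xi$ is uniform on $[0,1]$ with the Lebesgue $\sigma$-field. Mixtures of integrands are formed by dividing $[0,1]$ into intervals.

Let $\mathcal C$ be a class of locally Lipschitz functions on $\mathbb R^n$. A *$\mathcal C$-integrand* has all its sections $f_\xi$ in $\mathcal C$ and is integrable in $\xi$ for each $x$. We also require that, on some fixed neighborhood of $0$, almost every $f_\xi$ is $\kappa(\xi)$-Lipschitz, with $\mathbb E\kappa<\infty$. A function is *normalized* if it is 1-Lipschitz and vanishes at $0$. An integrand is normalized if all its sections are.

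**Definition 1** (*Rules*) A rule on $\mathcal C$ is a map $u:\mathcal C\to\mathbb R^n$, bounded on normalized functions, such that $\xi\mapsto u(f_\xi)$ is measurable for every $\mathcal C$-integrand $f$. It is *Borel* if it is measurable for the $\sigma$-field generated by point evaluations. It is *unbiased* if $\mathbb E[u(f_\xi)]\in\partial^MF(0)$ for every $\mathcal C$-integrand. Its *bias* is

$$\operatorname{bias}(u):=\sup\left\{\operatorname{dist}\big(\mathbb E[u(f_\xi)]\mid\partial^MF(0)\big)\ \middle|\ f\text{ a normalized }\mathcal C\text{-integrand}\right\}.$$

A rule need not be local, linear or computable. The rule $u\equiv0$ has bias at most $1$.

**Definition 2** (*Classes of order $k$*) Let $\mathcal D_0$ be the locally Lipschitz functions on $\mathbb R^n$. Let $\mathcal D_{k+1}$ consist of those $\varphi\in\mathcal D_0$ whose directional derivative $\varphi'(x;\cdot)$ exists and belongs to $\mathcal D_k$ for every $x$. A *class of order $k$* means $\mathcal D_k$ or, when $k=1$, either of its subclasses of semismooth and of strongly semismooth functions.

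By induction, the classes $\mathcal D_k$ decrease with $k$ and are stable under precomposition with affine maps. Each contains the finite concave functions and the piecewise affine functions. Their intersection is the class of lexicographically smooth functions [14].

*Remark 1* (The Clarke subdifferential) Let $\beta$ be a smooth compactly supported density on $\mathbb R^n$, and set $\tilde\varphi(x,\mu):=\int\varphi(x+\mu z)\beta(z)\,dz$. For $\varphi\in\mathcal D_1$,

$$\nabla\tilde\varphi(0,\mu)=-\int\frac{\varphi(\mu z)-\varphi(0)}{\mu}\nabla\beta(z)\,dz\ \longrightarrow\ -\int\varphi'(0;z)\nabla\beta(z)\,dz.$$

The limit commutes with expectation by dominated convergence. Applied to $F$, it is a limit of averages of nearby gradients, and so lies in $\partial F(0)$; compare [6]. Hence one directional derivative suffices for (2).

### 2.2 Construction of unbiased rules

If $\varphi$ is directionally differentiable at $0$, define $T\varphi(y):=\varphi'(0;(1,y))$ for $y\in\mathbb R^{n-1}$. We allow $\mathbb R^0=\{0\}$.

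**Lemma 1** (Removing one variable) *Let $F$ be Lipschitz near $0$ and directionally differentiable at $0$, and put $H:=F'(0;\cdot)$. Then*

(a) *$\hat\partial H(v)\subseteq\partial^MF(0)$ for every $v\in\mathbb R^n$;*

(b) *$(TF(0),w)\in\partial^MF(0)$ for every $w\in\partial^M(TF)(0)$.*

*Proof* (a) Let $z\in\hat\partial H(v)$. By (A1) of the Appendix, there is a $C^1$ function $\psi$ with $\nabla\psi(v)=z$ such that $H-\psi$ has a strict local minimum at $v$. The functions $F_r:=(F(r\,\cdot)-F(0))/r$ converge to $H$ locally uniformly as $r\downarrow0$. Hence $F_r-\psi$ has local minimizers $v_r\to v$. Then $\nabla\psi(v_r)\in\hat\partial F(rv_r)$, and these vectors tend to $z$.

(b) Choose $w_j\in\hat\partial(TF)(y_j)$ with $(y_j,w_j)\to(0,w)$. Since $H(t,s)=t\,TF(s/t)$ for $t>0$,

$$\big(TF(y_j)-\langle w_j,y_j\rangle,\ w_j\big)\in\hat\partial H(1,y_j).$$

Apply (a) and the closedness of $\partial^MF(0)$. ∎

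**Lemma 2** (One variable) *Let $F:\mathbb R\to\mathbb R$ be Lipschitz near $0$. Every number between its lower and upper right Dini derivatives at $0$ belongs to $\partial^MF(0)$.*

*Proof* After subtracting a linear function, we may take the number to be $0$. Suppose $0\notin\partial^MF(0)$. Then there are $c,\delta>0$ such that all regular subgradients of $F$ on $(0,\delta)$ have absolute value greater than $c$.

The functions $F(t)\pm ct$ have no local minimizer in $(0,\delta)$. They are therefore quasiconcave on $[0,\delta]$, and so monotone on some interval $[0,\delta']$. The assumption on the Dini derivatives forces $F(t)-ct$ to be nonincreasing there and $F(t)+ct$ to be nondecreasing. Thus $F$ is $c$-Lipschitz on $[0,\delta']$. Its derivative at an interior point of differentiability contradicts the choice of $c$. ∎

**Theorem 1** (Existence of unbiased rules) *If $k\ge n$, then $\mathcal D_k$ has an unbiased Borel rule. If a medial limit exists, then $\mathcal D_{n-1}$ has an unbiased rule.*

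*Proof* Suppose $u$ is an unbiased rule on $\mathcal D_{k-1}$ in $n-1$ variables. For $\varphi\in\mathcal D_k$ in $n$ variables, put

$$u^+(\varphi):=\big(T\varphi(0),\,u(T\varphi)\big).\tag{3}$$

If $f$ is a $\mathcal D_k$-integrand, then $Tf_\xi$ is a $\mathcal D_{k-1}$-integrand. By dominated convergence, $F$ is directionally differentiable at $0$ and $TF=\mathbb E[Tf_\xi]$. Lemma 1(b) shows that $u^+$ is unbiased. It is Borel if $u$ is. Starting from the trivial rule in zero variables proves the first statement.

For the second, it suffices to treat $n=1$ and $k=0$. Given a medial limit $\Lambda$, put

$$u(\varphi):=\Lambda\big((j[\varphi(1/j)-\varphi(0)])_{j\ge1}\big).$$

Then $\mathbb E[u(f_\xi)]$ is the value of $\Lambda$ on the corresponding difference quotients of $F$. It lies between the right Dini derivatives of $F$, so Lemma 2 applies. ∎

We call the rule on $\mathcal D_n$ obtained from (3) the *lexicographic rule* $u_L$. For $0<\delta<1$, define

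$$K_\delta:=\{x\mid x_n\ge0,\ \ x_{j+1}\le\delta x_j\ \text{ for } j<n\}.\tag{4}$$

A nonzero linear form has the sign of its first nonzero coefficient on $\operatorname{int}K_\delta$ once $\delta$ is small. So if $\varphi$ is piecewise affine, then $\varphi'(0;\cdot)=\langle w,\cdot\rangle$ on $K_\delta$ for some $w$ and all small $\delta$. In that case $T\varphi(y)=w_1+\langle(w_2,\dots,w_n),y\rangle$ for small $y$ in the corresponding cone of $\mathbb R^{n-1}$. Induction gives

$$u_L(\varphi)=w.\tag{5}$$

### 2.3 CM integrands

A CM integrand [4] has the form $f=q(c+C(g))$. Here $q$, $c(\xi,\cdot)$ and $g(\xi,\cdot)$ are $C^1$, and $C(y)=(p_i(y_i))_{i=1}^m$ with each $p_i$ convex and piecewise affine. The smoothing $\tilde f$ replaces $p_i$ by $\tilde p_i(t,\mu):=\int p_i(t-\mu s)\beta(s)\,ds$, where $\beta$ is now a symmetric density on $\mathbb R$ with finite first moment. A deterministic shift makes this smoothing produce limiting subgradients.

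**Proposition 1** (Shifted smoothing) *Suppose $f(\cdot,0)$ is integrable, $\nabla q$ is bounded, and $\nabla_xc$ and $\nabla_xg$ are bounded and Lipschitz near $0$, uniformly in $\xi$. Put $\zeta_j(\mu):=\mu^{(n+j-1)/(2n)}$ for $j=1,\dots,n$. Then*

$$\lim_{\mu\downarrow0}\mathbb E[\nabla_x\tilde f(\xi,\zeta(\mu),\mu)]\in\partial^MF(0).$$

*Proof* We have $\|\zeta\|^2=O(\mu)$, $\mu=o(\zeta_n)$ and $\zeta_{j+1}=o(\zeta_j)$. Suppose $\nabla_xg_i(\xi,0)\ne0$. Then $(g_i(\xi,\zeta)-g_i(\xi,0))/\mu$ tends to $+\infty$ or $-\infty$, according to the sign of the first nonzero entry of this gradient. Accordingly, $\nabla_t\tilde p_i(g_i(\xi,\zeta),\mu)$ tends to the right or left slope of $p_i$ at $g_i(\xi,0)$. An index with $\nabla_xg_i(\xi,0)=0$ makes no contribution through $g_i$ in the limit.

The function $h_\xi:=f_\xi'(0;\cdot)$ is piecewise affine. By the chain rule and (5), $\nabla_x\tilde f(\xi,\zeta(\mu),\mu)\to u_L(h_\xi)$, and the convergence is bounded. Theorem 1 puts $\mathbb E[u_L(h_\xi)]$ in $\partial^MH(0)$, where $H=\mathbb E[h_\xi]=F'(0;\cdot)$. Lemma 1(a) finishes the proof. ∎

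## 3 Rules with small bias

Throughout this section, $\mathcal C$ is a class of order $k$ and $u$ is a rule on $\mathcal C$ with

$$\varepsilon:=\operatorname{bias}(u)<1/32.$$

For an open set $O\subseteq\mathbb R^n$, define

$$\partial_OF:=\operatorname*{Limsup}_{x\to0,\ x\in O}\hat\partial F(x),\qquad \varepsilon(O):=\sup_f\operatorname{dist}\big(\mathbb E[u(f_\xi)]\mid\partial_OF\big).$$

The supremum is over normalized $\mathcal C$-integrands, and the distance to the empty set is $+\infty$. Thus $\varepsilon(\mathbb R^n)=\varepsilon$.

For a polyhedral convex cone $K$, put $b_K:=-\operatorname{dist}(\cdot\mid K)$. This function is normalized and concave. It is strongly semismooth by (A2), so it belongs to $\mathcal C$. Its gradient is zero on $\operatorname{int}K$ and has norm one outside $K$. If $x$ is a boundary point and $\nu$ is a unit outward normal at $x$, then

$$b_K(x+r\nu)+b_K(x-r\nu)-2b_K(x)\le-r\qquad(r>0).\tag{6}$$

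Hence $b_K$ has no regular subgradient at boundary points, and every element of $\partial^Mb_K(0)$ has norm $0$ or $1$.

Call $K$ *heavy* if $\|u(b_K)\|\le\varepsilon$. Applying the bias bound to the constant integrand $b_K$ gives

$$K\text{ is not heavy}\quad\Longrightarrow\quad\|u(b_K)\|\ge1-\varepsilon.\tag{7}$$

**Lemma 3** (Localization) *If $K$ is heavy and $4\varepsilon(O)+4\varepsilon<1$, then*

$$\varepsilon(O\cap\operatorname{int}K)\le4\varepsilon(O)+3\varepsilon.$$

*Proof* Let $f$ be normalized and put $z:=\mathbb E[u(f_\xi)]$, so that $\|z\|\le1+\varepsilon$. Mix $f$ and $b_K$ with weights $1/4$ and $3/4$. The expectation of the mixture is $G/4$, where $G:=F+3b_K$. Hence some $w\in\partial_OG$ satisfies $\|z+3u(b_K)-w\|\le4\varepsilon(O)$. It follows that

$$\|z-w\|\le4\varepsilon(O)+3\varepsilon\qquad\text{and}\qquad\|w\|<2.$$

Write $w=\lim w_j$, where $w_j\in\hat\partial G(x_j)$, $x_j\in O$ and $x_j\to0$. Outside $K$, every regular subgradient of $G$ has norm at least $3-1=2$. At a boundary point of $K$, (6) gives

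$$G(x+r\nu)+G(x-r\nu)-2G(x)\le2r-3r,$$

so $G$ has no regular subgradient there. Thus $x_j\in\operatorname{int}K$ for large $j$. Since $G=F$ on $K$, we conclude that $w\in\partial_{O\cap\operatorname{int}K}F$. ∎

Repeated use of Lemma 3 would lose a constant factor each time. The gap in (7) prevents these losses from accumulating.

**Lemma 4** (Intersections of heavy cones) *Every heavy cone $K$ has nonempty interior and satisfies $\varepsilon(\operatorname{int}K)\le7\varepsilon$. The intersection of two heavy cones is heavy.*

*Proof* Lemma 3 with $O=\mathbb R^n$ gives the bound, and $\varepsilon(\emptyset)=\infty$ shows that the interior is nonempty.

Let $K$ and $K'$ be heavy. Since $32\varepsilon<1$, a second application gives $\varepsilon(\operatorname{int}K\cap\operatorname{int}K')\le31\varepsilon$. The function $b_{K\cap K'}$ vanishes on this open set. Therefore $\|u(b_{K\cap K'})\|\le31\varepsilon<1-\varepsilon$, and (7) shows that $K\cap K'$ is heavy. ∎

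**Theorem 2** (Rigidity) *There is an orthonormal basis of $\mathbb R^n$ in which the cones (4) satisfy*

$$\varepsilon(\operatorname{int}K_\delta)\le7\varepsilon\qquad\forall\,\delta\in(0,1).$$

*In this basis, $\|u(\varphi)-u_L(\varphi)\|\le7\varepsilon$ for every normalized piecewise affine $\varphi$.*

*Proof* Put $H_a:=\{x\mid\langle a,x\rangle\ge0\}$ and $\mathcal H:=\{a\ne0\mid H_a\text{ is heavy}\}$.

We claim that $a\in\mathcal H$ or $-a\in\mathcal H$ for every unit vector $a$. Since $\partial^Mb_{H_{\pm a}}(0)=\{0,\pm a\}$, failure of the claim would put $u(b_{H_{\pm a}})$ within $\varepsilon$ of $\pm a$. The average of these two vectors would have norm at most $\varepsilon$. But the equal mixture of the two functions has expectation $-|\langle a,\cdot\rangle|/2$, whose limiting subdifferential at $0$ is $\{\pm a/2\}$. This would force $\varepsilon\ge1/4$.

By Lemma 4, finitely many heavy halfspaces have a common interior point. Hence $0\notin\operatorname{co}\mathcal H$. We now use the classical description of semispaces [8]. By separation, there is a unit vector $e_1$ with $\langle a,e_1\rangle\ge0$ for all $a\in\mathcal H$. By the claim, every $a$ with $\langle a,e_1\rangle>0$ belongs to $\mathcal H$. Repeat the argument in $e_1^\perp$, and continue. This yields an orthonormal basis in which $\mathcal H$ contains every vector whose first nonzero coordinate is positive.

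In particular, $\mathcal H$ contains $e_n$ and each $\delta e_j-e_{j+1}$. Lemma 4 shows that $K_\delta$ is heavy and gives the bound. The last assertion follows from (5). ∎

Thus lexicographic rules are the only unbiased rules, as far as their values on normalized piecewise affine functions are concerned. A related exact classification, of Minkowski additive selections of extreme points, is due to Živaljević [17].

## 4 Spiral integrands

Assume $0\le k\le n-1$. We construct functions of order $k$ whose gradients keep turning as one moves into the cones $K_\delta$. Slow rotation across scales is an old device, found for instance in [9]. Here it is arranged to leave the first $k$ directional derivatives intact.

### 4.1 The construction

Let $\mathbb N=\{0,1,\dots\}$ and $\Sigma:=\{-1,1\}^{\mathbb N}$, and identify $\mathbb R^2$ with $\mathbb C$. Fix a $C^\infty$ function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and satisfies $|\chi'|\le2$. For $a\in[-1,1]^{\mathbb N}$, define

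$$\gamma_a(j+t):=\frac{a_j+a_{j+1}}2+\frac{a_j-a_{j+1}}2\,e^{\mathrm i\pi\chi(t)},\qquad j\in\mathbb N,\ t\in[0,1].$$

This path is smooth and depends linearly on $a$. For $a\in\Sigma$ it stays on the unit circle. For general $a$ it satisfies $|\gamma_a|\le1$ and $|\gamma_a'|\le8$. Its real part on $[j,j+1]$ lies between $a_j$ and $a_{j+1}$. Let $\Gamma(a)$ be its set of cluster points at infinity.

For $t>0$, put $A_a(t):=\frac78\gamma_a\big(\frac1{224}\log\log(e+1/t)\big)$. Then

$$|A_a(t)|\le\frac78,\qquad t\,|A_a'(t)|\le\frac1{32\log(e+1/t)}.\tag{8}$$

Set $R_0(x):=1$ and $R_i(x):=\|(x_i,\dots,x_n)\|$ for $1\le i\le n$. Let $Px:=(x_{k+1},x_{k+2})$, with the convention $x_{n+1}=0$. Where $R_{k+1}(x)>0$, define

$$\theta_i:=\frac{R_{i+1}^2}{R_i^2},\qquad \rho:=\sum_{i=0}^k\theta_i,\qquad \varphi_a(x):=\langle Px,A_a(\rho(x))\rangle.\tag{9}$$

Put $\varphi_a(x):=0$ where $R_{k+1}(x)=0$.

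**Lemma 5** (Properties of spirals) *The function $\varphi_a$ is normalized and belongs to $\mathcal D_k$. Where $R_{k+1}(x)>0$,*

$$\big\|\nabla\varphi_a(x)-P^TA_a(\rho(x))\big\|\le\frac1{8\log(e+1/\rho(x))}.\tag{10}$$

*If $k=1$, then $\varphi_a$ is strongly semismooth, and it is $C^\infty$ away from the origin.*

*Proof* For $0\le i\le k$ we have $\|\nabla\log\theta_i\|\le4/R_{k+1}$. Hence $\|Px\|\,\|\nabla\rho\|\le4\rho$, and (8) gives (10). In particular, $\|\nabla\varphi_a\|\le1$ off the subspace $\{R_{k+1}=0\}$. The function is continuous because $|\varphi_a|\le R_{k+1}$. A segment either lies in that subspace or meets it at most once, so $\varphi_a$ is 1-Lipschitz.

To prove membership in $\mathcal D_k$, we enlarge the family. For $c\ge0$ and $0\le j\le k+1$ with $(c,j)\ne(0,k+1)$, let $\psi_{c,j}$ be defined like $\varphi_a$, with $\rho$ replaced by $\rho_{c,j}:=c+\sum_{i=j}^k\theta_i$. The preceding argument shows that these functions are Lipschitz. Note that $\varphi_a=\psi_{0,0}$.

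Where $R_{k+1}(x)>0$, the function $\psi_{c,j}$ is smooth and its directional derivative is linear. Suppose $R_{k+1}(x)=0$, and let $l\in\{0,\dots,k\}$ be the largest index with $R_l(x)>0$. Difference quotients vanish in directions $v$ with $R_{k+1}(v)=0$. In any other direction they equal $\langle Pv,A_a(\rho_{c,j}(x+rv))\rangle$, and as $r\downarrow0$,

$$\theta_i(x+rv)\longrightarrow\begin{cases}R_{i+1}(x)^2/R_i(x)^2>0,&i<l,\\0,&i=l,\\\theta_i(v),&i>l.\end{cases}$$

Put

$$c':=c+\sum_{j\le i<l}\frac{R_{i+1}(x)^2}{R_i(x)^2},\qquad j':=\max\{j,l+1\}.$$

Then $\psi_{c,j}'(x;\cdot)=\psi_{c',j'}$, provided $(c',j')\ne(0,k+1)$.

If $c>0$, then $c'>0$, so induction on $m$ puts $\psi_{c,j}$ in every $\mathcal D_m$. If $c'=0$, then $l\le j$, and so $j'\le j+1$. A second induction on $m$ now gives $\psi_{0,j}\in\mathcal D_m$ whenever $j+m\le k$. Thus $\varphi_a\in\mathcal D_k$.

Finally, let $k=1$. Then $\rho=\|x\|^2+R_2(x)^2/\|x\|^2$ is smooth and positive for all $x\ne0$, so only the origin needs attention. For a unit vector $v$, put

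$$h(r):=\varphi_a(rv)/r=\langle Pv,A_a(r^2+R_2(v)^2)\rangle.$$

By (8), $|h'(r)|\le2rR_2(v)/(r^2+R_2(v)^2)\le1$. For $x=rv$ it follows that

$$|\langle\nabla\varphi_a(x),x\rangle-\varphi_a'(0;x)|=|r(h(r)-h(0+))+r^2h'(r)|\le2r^2.$$

This is strong semismoothness at $0$. ∎

**Lemma 6** (Reduction to sign sequences) *Let $u$ be a rule with bias $\varepsilon<1/32$ on a class of order $k\le n-1$. Form the spirals in the basis of Theorem 2, and put $U(\sigma):=\frac87Pu(\varphi_\sigma)$ for $\sigma\in\Sigma$. Then $U$ is bounded, and it is Borel if $u$ is. For every measurable $\sigma:[0,1]\to\Sigma$, the function $U(\sigma(\cdot))$ is measurable and*

$$\operatorname{dist}\big(\mathbb E[U(\sigma)]\mid PP^T\Gamma(a)\big)\le8\varepsilon,\qquad a_j:=\mathbb E[\sigma_j].\tag{11}$$

*Proof* The classes in Definition 2 are invariant under orthogonal changes of variables. For each $x$, the value $\varphi_a(x)$ is a linear function of two coordinates of $a$. By Lemma 5, $\varphi_{\sigma(\xi)}$ is therefore a normalized integrand of the given class, with expectation $\varphi_a$. This gives the boundedness and measurability statements.

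On $\operatorname{int}K_\delta$, all coordinates are positive and $\rho(x)\le\|x\|^2+k\delta^2$. By (10), the largest distance from a point of $\partial_{\operatorname{int}K_\delta}\varphi_a$ to $\frac78P^T\Gamma(a)$ tends to zero with $\delta$. Theorem 2 puts $\mathbb E[u(\varphi_\sigma)]$ within $7\varepsilon$ of $\frac78P^T\Gamma(a)$. Apply $\frac87P$. ∎

### 4.2 Two lemmas on sign sequences

If $k\le n-2$, then $PP^T$ is the identity. If $k=n-1$, it is the projection onto the real axis. We need one lemma for each case.

Let $\lambda$ be the completed fair coin-tossing measure on $\Sigma$. Binary expansion identifies it with Lebesgue measure on $[0,1]$. Call two sequences *eventually opposite* if $\sigma_j=-\sigma_j'$ for all large $j$. The parameter $\omega$ in the next lemma is needed only in Sect. 4.4.

**Lemma 7** (The circle) *Let $U:[0,1]\times\Sigma\to\mathbb R^2$ be integrable for the completed product measure. Suppose that*

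$$\mathbb E_\omega|U(\omega,\sigma)|\ge1-\eta,\qquad \mathbb E_\omega|U(\omega,\sigma)+U(\omega,\sigma')|\le2\eta$$

*for every $\sigma$ and every $\sigma'$ eventually opposite to it. Then $\eta\ge1/4$.*

*Proof* Let $\omega$ be uniform, and let $\sigma,\sigma',\sigma''$ have law $\lambda$, all four being independent. Let $X,Y,Z$ be the values of $U(\omega,\cdot)$ at the three sequences. Define

$$\sigma^J:=(\sigma_0',\dots,\sigma_{J-1}',-\sigma_J,-\sigma_{J+1},\dots).$$

This sequence has law $\lambda$ and is eventually opposite to $\sigma$. Hence $\mathbb E|X+U(\omega,\sigma^J)|\le2\eta$.

Let $U_J$ be the conditional expectation of $U$ given $\omega$ and the first $J$ signs. Since $U_J(\omega,\sigma^J)=U_J(\omega,\sigma')$, martingale convergence gives

$$\mathbb E|U(\omega,\sigma^J)-Y|\le2\|U-U_J\|_{L^1}\to0.$$

Thus $\mathbb E|X+Y|\le2\eta$, and the same holds for the other two pairs. The identity $2X=(X+Y)+(X+Z)-(Y+Z)$ yields $2(1-\eta)\le6\eta$. ∎

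Generalized limits, medial limits and the Filter Dichotomy are defined in the Appendix. Part (b) below adapts Larson's argument against medial limits [11] to approximate ones.

**Lemma 8** (The line) *Let $U:\Sigma\to\mathbb R$ be bounded and let $0\le\eta<1$. Suppose that, for every measurable $\sigma:[0,1]\to\Sigma$, the function $U(\sigma(\cdot))$ is measurable and*

$$\liminf_j\mathbb E[\sigma_j]-\eta\le\mathbb E[U(\sigma)]\le\limsup_j\mathbb E[\sigma_j]+\eta.\tag{12}$$

*Then* (a) *$U$ is not Borel;* (b) *the Filter Dichotomy fails; and* (c) *if $\eta=0$, a medial limit exists.*

*Proof* The odd part $V(\sigma):=(U(\sigma)-U(-\sigma))/2$ also satisfies the hypotheses. For $y\in\ell^\infty$, put

$$p(y):=\inf\Big\{\limsup_j\Big(y_j+\sum_it_i\sigma_j^i\Big)-\sum_it_i\big(V(\sigma^i)-\eta\big)\Big\},$$

where the infimum is over finite families with $t_i\ge0$ and $\sigma^i\in\Sigma$. By (12), $\liminf y\le p(y)\le\limsup y$. The function $p$ is sublinear, so the Hahn–Banach theorem gives a linear $\Lambda\le p$. This is a generalized limit. Since $\Lambda(-\sigma)\le p(-\sigma)\le\eta-V(\sigma)$ and $V$ is odd,

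$$|V(\sigma)-\Lambda(\sigma)|\le\eta\qquad\forall\,\sigma\in\Sigma.\tag{13}$$

Call $I\subseteq\mathbb N$ *null* if $\Lambda(1_I)=0$. For every finite-to-one $h:\mathbb N\to\mathbb N$, some infinite set has a null preimage. Indeed, take uncountably many infinite sets with pairwise finite intersections. Their preimages also have pairwise finite intersections, so only countably many have positive mass.

(a) Suppose $U$ is Borel. The Borel set $S:=\{V\le0\}$ is nonmeager, because $S\cup(-S)=\Sigma$. It is therefore comeager in a cylinder, and the finite modifications of its members form a comeager set. By (A5) and the preceding paragraph, this set contains a sequence that equals $1$ outside a null set. Hence some $\sigma\in S$ has $\Lambda(\sigma)=1$, contrary to (13).

(b) Suppose the Filter Dichotomy holds. Apply it to the filter of complements of null sets, obtaining a finite-to-one map $h$. The image filter contains the complement of an infinite set, so it must be an ultrafilter. Consequently, $W(\sigma):=\Lambda(\sigma\circ h)$ takes only the values $\pm1$. By (13), $W(\sigma)=\operatorname{sign}V(\sigma\circ h)$, so $W$ is $\lambda$-measurable. It is also odd and invariant under finite modifications. This contradicts Kolmogorov's zero-one law.

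(c) Now $V=\Lambda$ on $\Sigma$. Given measurable $Y_j:[0,1]\to[-1,1]$, write $Y_j=\sum_{l\ge1}2^{-l}\sigma_j^l$ with measurable signs. The series converges in $\ell^\infty$, so $\Lambda(Y)=\sum_l2^{-l}V(\sigma^l)$ is measurable. Applying (12) for $V$ to the mixture of the $\sigma^l$ with weights $2^{-l}$ gives

$$\liminf_j\mathbb E[Y_j]\le\mathbb E[\Lambda(Y)]\le\limsup_j\mathbb E[Y_j].$$

Use this with $(Y-\mathbb EY)/2$ in place of $Y$ to obtain $\mathbb E[\Lambda(Y)]=\Lambda(\mathbb EY)$. ∎

### 4.3 The lower bound

**Theorem 3** (Bias of limiting subgradient rules) *Let $\mathcal C$ be a class of order $k$ on $\mathbb R^n$.*

(a) *If $k\le n-2$, every rule on $\mathcal C$ has bias at least $1/32$.*

(b) *If $k=n-1$, every Borel rule on $\mathcal C$ has bias at least $1/32$. Under the Filter Dichotomy, every rule does.*

(c) *If $k=n-1$, then $\mathcal C$ has an unbiased rule if and only if a medial limit exists. This statement is independent of ZFC, provided ZFC is consistent.*

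*Proof* Suppose $u$ has bias $\varepsilon<1/32$. Take $U$ from Lemma 6, and put $\eta:=8\varepsilon<1/4$.

(a) For a fixed $\sigma\in\Sigma$, the set $\Gamma(\sigma)$ lies on the unit circle. So (11) gives $|U(\sigma)|\ge1-\eta$. The equal mixture of two eventually opposite sequences has a mean $a$ that is eventually zero, and then $\Gamma(a)=\{0\}$. So (11) also gives $|U(\sigma)+U(\sigma')|\le2\eta$. This contradicts Lemma 7.

(b) The real part of $\Gamma(a)$ lies in $[\liminf a_j,\limsup a_j]$. Hence the first coordinate of $U$ satisfies (12), and Lemma 8(a) and (b) apply.

(c) An unbiased rule has $\eta=0$, so Lemma 8(c) gives a medial limit. Theorem 1 gives the converse. Independence follows from (A3), (A4) and part (b). ∎

*Remark 2* The proof of (a) tests the bias only on integrands with at most three distinct sections. These are three cone functions, or two spirals and one cone function. Measurability is nevertheless essential. The limit of $\nabla\varphi$ along an ultrafilter that converges to $0$ and contains all sets of full measure is linear in $\varphi$ and belongs to $\partial^M\varphi(0)$. It is exact for all finite mixtures, so by (a) it cannot be a rule.

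The theorem restricts every smoothing method that has a limit as in (2), and every estimator that uses a fixed number of samples.

**Corollary 1** (Smoothing) *Let $\mathcal C$ have order $k\le n-2$. Suppose a smoothing method assigns functions $\tilde\varphi(\cdot,\mu)$ to each $\varphi\in\mathcal C$. Assume that the maps $\varphi\mapsto\nabla\tilde\varphi(0,\mu)$ are rules and that, on normalized functions, they are uniformly bounded and converge pointwise as $\mu\downarrow0$. Then for every $\varepsilon<1/32$ some normalized $\mathcal C$-integrand satisfies*

$$\operatorname{dist}\Big(\lim_{\mu\downarrow0}\mathbb E[\nabla_x\tilde f(\xi,0,\mu)]\ \Big|\ \partial^MF(0)\Big)>\varepsilon.$$

*The same holds for $k=n-1$ if these rules are Borel.*

*Proof* The pointwise limit, extended by zero to functions that are not normalized, is a rule. It is Borel in the second case. Apply bounded convergence and Theorem 3. ∎

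**Corollary 2** (Several samples) *Let $\mathcal C$ have order $k\le n-2$, and let $N\ge1$. There is no map $S:\mathcal C^N\to\mathbb R^n$, bounded on normalized functions, such that $S(f_{\xi_1},\dots,f_{\xi_N})$ is measurable with mean in $\partial^MF(0)$ for every normalized $\mathcal C$-integrand and independent $\xi_1,\dots,\xi_N$.*

*Proof* Such a map has $S(0,\dots,0)=0$. For normalized $\varphi$, let $u(\varphi)$ be the sum of the $N$ values of $S$ with one argument equal to $\varphi$ and the others zero. Put $u:=0$ on other functions.

Mix a normalized $f$ with the zero function, giving $f$ weight $t\in(0,1)$. Restricting to the events on which exactly one sample comes from $f$ shows that $u(f_\xi)$ is measurable. The mean of $S$ under the mixture is $t\,\mathbb E[u(f_\xi)]+O(t^2)$, and it lies in $t\,\partial^MF(0)$. Dividing by $t$ and letting $t\downarrow0$ gives $\operatorname{bias}(u)=0$, contrary to Theorem 3(a). ∎

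### 4.4 Shared randomness

Randomness drawn afresh for each sample can be averaged into the rule, so it does not affect Theorem 3. A seed shared by all samples is different, because $\partial^MF(0)$ need not be convex.

A *seeded rule* is a map $u:[0,1]\times\mathcal C\to\mathbb R^n$, uniformly bounded on normalized functions, such that $u(\omega,f_\xi)$ is Lebesgue measurable in $(\omega,\xi)$ for every $\mathcal C$-integrand. Its *conditional bias* is the supremum, over normalized integrands, of

$$\mathbb E_\omega\operatorname{dist}\big(\mathbb E_\xi[u(\omega,f_\xi)]\mid\partial^MF(0)\big).$$

**Theorem 4** (Seeded rules) *The class $\mathcal D_1$ has a seeded rule with conditional bias zero in every dimension. If $n\ge2$, every seeded rule on $\mathcal D_0$ has conditional bias at least $7/32$.*

*Proof* Let $v(\omega)$ be a standard Gaussian vector. Define $u(\omega,\varphi)$ to be the gradient of $\varphi'(0;\cdot)$ at $v(\omega)$ if it exists, and zero otherwise. Fix an integrand. By the theorems of Rademacher and Fubini, for almost every $\omega$ this gradient exists for almost every $\xi$. By dominated convergence, $F'(0;\cdot)$ is then differentiable at $v(\omega)$ with gradient $\mathbb E_\xi[u(\omega,f_\xi)]$. Lemma 1(a) proves the first statement.

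For the second, use the spirals with $k=0$, so that $\rho(x)=\|x\|^2$. We claim that

$$\partial^M\varphi_a(0)\subseteq\tfrac78P^T\Gamma(a).$$

For limits of gradients at nonzero points, this follows from (10). If the odd function $\varphi_a$ has a regular subgradient at $0$, then it is differentiable there. In that case (9) shows that its gradient is $\lim_{r\downarrow0}P^TA_a(r^2)$, which proves the claim.

Given a seeded rule with conditional bias $\varepsilon$, put $U(\omega,\sigma):=\frac87Pu(\omega,\varphi_\sigma)$. The one-point and two-point mixtures used in Theorem 3(a) give the hypotheses of Lemma 7 with $\eta=8\varepsilon/7$. Hence $\varepsilon\ge7/32$. ∎

In the first statement, the null set of bad seeds depends on the distribution. For $n\ge2$, Theorem 3 shows that no seed of this Borel rule is good for all distributions.

## 5 Conclusion

The subgradient approximation theorem of [4] can be extended to semismooth integrands (Remark 1). For CM integrands it can instead be sharpened to limiting subgradients (Proposition 1). No Borel rule achieves both improvements in two or more variables, and no measurable rule does so in three or more. On the scale $\mathcal D_k$, an unbiased Borel rule exists exactly when $k\ge n$, and below this threshold its bias is bounded away from zero uniformly in $n$ and $k$. We do not claim that the constants $1/32$ and $7/32$ are optimal. Corollary 1 does not cover smoothing methods whose gradients at the given point fail to converge.

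## 6 Appendix: Background

### 6.1 Variational analysis

Let $\varphi$ be locally Lipschitz. A vector $w$ is a *regular subgradient* at $x$, written $w\in\hat\partial\varphi(x)$, if $\varphi(x+z)\ge\varphi(x)+\langle w,z\rangle+o(\|z\|)$. The *limiting subdifferential* $\partial^M\varphi(x)$ consists of all limits of vectors $w_j\in\hat\partial\varphi(x_j)$ with $x_j\to x$. It is nonempty and compact, and its convex hull is the Clarke subdifferential $\partial\varphi(x)$ [15].

The function $\varphi$ is *semismooth* if it is directionally differentiable and, at every $x$,

$$\sup_{w\in\partial\varphi(x+z)}|\langle w,z\rangle-\varphi'(x;z)|=o(\|z\|).$$

It is *strongly semismooth* if the left side is $O(\|z\|^2)$. Piecewise affine functions are understood to be continuous, with finitely many pieces.

**(A1)** [15, Proposition 8.5] If $w\in\hat\partial\varphi(x)$, there is a $C^1$ function $\psi$ near $x$ such that $\nabla\psi(x)=w$ and $\varphi-\psi$ has a strict local minimum at $x$.

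**(A2)** [7, Sect. 7.4] Piecewise affine maps and the Euclidean norm are strongly semismooth, and this property is preserved by composition. Since projection onto a polyhedron is piecewise affine, the distance to a polyhedron is strongly semismooth.

### 6.2 Generalized limits

A *generalized limit* is a linear functional $\Lambda$ on $\ell^\infty$ with $\liminf y\le\Lambda(y)\le\limsup y$. It is a *medial limit* if, for every uniformly bounded sequence $Y=(Y_j)$ of Lebesgue measurable functions on $[0,1]$, the function $\Lambda(Y)$ is measurable and $\mathbb E[\Lambda(Y)]=\Lambda(\mathbb EY)$. By truncation, the identity extends to sequences of integrable functions that are eventually dominated by one integrable function.

**(A3)** (Mokobodzki, see [13]) The continuum hypothesis implies that a medial limit exists.

The *Filter Dichotomy* is the following assertion. For every proper filter $\mathcal F$ on $\mathbb N$ containing the cofinite sets, there is a finite-to-one $h:\mathbb N\to\mathbb N$ such that $\{I\mid h^{-1}(I)\in\mathcal F\}$ is either the cofinite filter or an ultrafilter.

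**(A4)** [2]; see also [11]. If ZFC is consistent, so is ZFC with the Filter Dichotomy.

**(A5)** [1, Theorem 5.2] For every comeager $G\subseteq\Sigma$, there are $\sigma^*\in\Sigma$ and a partition of $\mathbb N$ into finite intervals such that $G$ contains every sequence agreeing with $\sigma^*$ on infinitely many of the intervals.
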